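# Neural Networks Can Lead a Convex Follower, but Dynamic Stackelberg Games Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic Stackelberg game, a leader commits to a control of a diffusion and a follower optimizes against it. Neural operators are known to approximate the follower's response on compact sets of controls. This leaves the leader's problem, a nonconvex bilevel problem over stochastic processes. We determine its complexity, over all adapted open-loop controls, for Lipschitz games of fixed dimension with bounded actions. If the follower's problem is convex, a global $\varepsilon$-equilibrium can be computed in time polynomial in $1/\varepsilon$ and played by a recurrent ReLU network of polynomial size. The leader's cost may be nonconvex, and both players may control a degenerate volatility. Without convexity, the problem is PSPACE-complete, already in dimension three. Polynomial-size networks can play all these games if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, and a single explicit game decides the question. In that game, unconditionally, the leader needs exponentially many memory states.

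## 1. Introduction

A Stackelberg game has two levels. The follower solves a control problem whose data include the leader's strategy, and the leader chooses that strategy knowing how the follower will react. We consider the stochastic differential version
$$dX_t=f(X_t,u_t,v_t)\,dt+\sigma(X_t,u_t,v_t)\,dW_t, \tag{1}$$
where the leader's control $u$ and the follower's control $v$ are adapted to the Brownian motion $W$.

Alvarez, Ekren, Kratsios and Yang (2024), henceforth AEKY, proposed deep learning as a general way to solve such games. They proved that a Hölder continuous best-response map can be approximated by neural operators, uniformly on any compact set of leader controls. They also showed that the value of the game restricted to that set is stable under the approximation. Three questions remain before the game can be called solved:

- How large must the compact set be?
- Can the leader's globally optimal control be found, or even represented, efficiently?
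- What happens when best responses are discontinuous or do not exist?

This paper answers these questions for games of fixed dimension with bounded actions. Table 1 summarizes the answers.

| | Convex follower | General follower |
|---|---|---|
| Computing the value $V_\varepsilon$ to within $\varepsilon$ | polynomial time | PSPACE-complete |
| Polynomial-size neural $\varepsilon$-equilibria | always | for all games iff $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ |
| Memory states, in the worst case | $\varepsilon^{-O(1)}$ | $\exp(\varepsilon^{-\Theta(1)})$ |

*Table 1: Complexity as a function of $1/\varepsilon$. The value $V_\varepsilon$ is defined in Definition 3.*

The upper bounds rest on a quantitative duality theorem (Theorem 8). Whatever the leader does, the follower's optimal cost has an almost exact certificate in the form of a finite-dimensional Itô process. The leader can treat this process as part of her state, which turns the game into an ordinary control problem. The certificate has the dimension of $X$ if the follower is convex, and dimension polynomial in $1/\varepsilon$ otherwise.

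The lower bounds come from a zero-sum game with scalar controls and linear dynamics. The follower is a gambler who may place one bet on the leader's behavior. To leave him no profitable bet, the leader must carry out an interactive proof, tossing the verifier's coins herself.

**Organization of Paper.**

1. Sections 2 and 3 discuss earlier work and define the game and the strategies.
2. Section 4 states the results, and Section 5 outlines their proofs.
3. Section 6 gives examples, and Section 7 concludes.

Appendix A constructs the hard games. Appendix B proves the duality theorem and the upper bounds.

## 2. Related Literature

**Stochastic Stackelberg Games.** The classical open-loop theory uses the maximum principle, with explicit results in the linear-quadratic case (Yong, 2002; Bensoussan, Chen and Sethi, 2015). Yang, Xiong and Wang (2026) give a deep solver for linear-quadratic games with random coefficients.

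Making the follower's continuation value a state variable is a central idea of contract theory (Sannikov, 2008). Hernández et al. (2024) develop it for closed-loop Stackelberg games. The idea of also promising values at states reached only by deviation is due to Fernandes and Phelan (2000). Penalized single-level formulations appear in Dayanıklı and Laurière (2023) and Li, Zhang and Zhu (2026). The latter describe the theory of open-loop zero-sum diffusion games as open, and treat it heuristically. We know of no earlier algorithm with a global complexity guarantee for nonlinear games of the form (1).

**Neural Approximation of Adapted Processes.** The efficient rates in AEKY assume exponential decay of the chaos coefficients of the controls and of their responses. Kratsios, Livieri and Schmocker (2026) obtain rates for compressible, Malliavin-regular processes. We assume no regularity of optimal controls, nor their existence.

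**Complexity of Commitment and Control.** For finite games, see Bošanský et al. (2015), the approximation schemes of Gan et al. (2023) and Bollini et al. (2024), and Dibangoye et al. (2025). Partially observed finite control problems are PSPACE-hard (Papadimitriou and Tsitsiklis, 1987). Condon et al. (1997) use proof systems to derive the inapproximability of stochastic optimization, and our lower bound follows that tradition. Here, however, the dimension and the Lipschitz constants are fixed. In Theorem 7 the game itself is fixed, and only the accuracy varies.

Our analytic tools descend from duality by smooth subsolutions (Fleming and Vermes, 1989), stochastic Hamilton–Jacobi–Bellman equations (Peng, 1992), and the method of shaking the coefficients (Krylov, 1999, 2000).

### Notation

We write $\|Z\|^2=\mathbb E\int_0^T|Z_t|^2dt$ for the norm of $\mathcal H^2_T$. Constants $C$ depend only on the numbers $d,d_0,d_1,K,T$ introduced below, and may change from line to line. On a grid $t_j=jh$ with $h=T/N$, we write $\Delta W_j=W_{t_{j+1}}-W_{t_j}$ and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{t_j}]$.

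## 3. Preliminaries

### 3.1 The Dynamic Stackelberg Game

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $T>0$ be rational. The controls $u$ and $v$ range over **all** progressively measurable processes with values in $A_0=[-1,1]^{d_0}$ and $A_1=[-1,1]^{d_1}$. The state solves (1) from a deterministic $X_0\in\mathbb R^d$. The leader ($i=0$) and the follower ($i=1$) have costs
$$J_i(u,v)=\mathbb E\Big[\int_0^TL_i(X_t,u_t,v_t)\,dt+g_i(X_T)\Big].$$

**Assumption 1 (Regularity).** For some $K\ge1$ we have $|X_0|\le K$, and each $F\in\{f,\sigma,L_0,L_1,g_0,g_1\}$ satisfies $|F(0,0,0)|\le K$ and
$$|F(x,a,b)-F(x',a',b')|\le K|x-x'|+K(1+|x|)\big(|a-a'|+|b-b'|\big).$$

This assumption is in force throughout. Standard estimates give, for every $q\ge 2$,
$$\mathbb E\sup_t|X_t|^q\le C_q,\qquad |J_i|\le C,\qquad |J_i(u,v)-J_i(u',v')|\le C\big(\|u-u'\|+\|v-v'\|\big)^{1/2}. \tag{2}$$

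**Definition 2 (Convex Follower).** The follower is *convex* if $g_1$ is convex and, for each $a$, the maps $f,\sigma$ are affine and $L_1$ is convex in $(x,b)$. He is *$\kappa$-strongly convex* if, in addition, $L_1-\frac\kappa2|b|^2$ is convex in $(x,b)$.

The sufficient condition of AEKY (Proposition 13) asks for convexity of the Hamiltonian at all values of the adjoint variables. This forces $f$ and $\sigma$ to be affine, so it is the structure of the strongly convex case.

Best responses may fail to exist, so we work with the follower's value and regret,
$$\mathcal V(u)=\inf_vJ_1(u,v),\qquad \operatorname{Reg}(u,v)=J_1(u,v)-\mathcal V(u).$$

**Definition 3 ($\varepsilon$-Equilibrium).** For $1/\varepsilon\in\mathbb N$, put
$$V_\varepsilon=\inf_{u,v}\big\{J_0(u,v)+\varepsilon^{-1}\operatorname{Reg}(u,v)\big\}.$$
An *$\varepsilon$-equilibrium* is a pair attaining this infimum to within $\varepsilon$. As $\varepsilon\downarrow0$, $V_\varepsilon$ increases to a finite limit $V$, the *value* of the game.

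This notion has the expected consequences. Let $(\hat u,\hat v)$ be an $\varepsilon$-equilibrium.

1. By (2), $\operatorname{Reg}(\hat u,\hat v)\le C\varepsilon$. Moreover, $J_0(\hat u,\hat v)\le J_0(u,v)+\varepsilon$ for every $u$ and every best response $v$ to $u$.

2. A $\kappa$-strongly convex follower has a unique best response $U^\star(u)$, and $\operatorname{Reg}(u,v)\ge\frac\kappa2\|v-U^\star(u)\|^2$. Since the dynamics are affine, $J_0$ is Lipschitz in $v$. Therefore
$$J_0(u,U^\star(u))\le J_0(u,v)+\varepsilon^{-1}\operatorname{Reg}(u,v)+C\varepsilon/\kappa.$$
It follows that $V=\inf_uJ_0(u,U^\star(u))$, that $0\le V-V_\varepsilon\le C\varepsilon/\kappa$, and that $J_0(\hat u,U^\star(\hat u))\le V+\varepsilon+C\varepsilon/\kappa$.

3. If $J_0=-J_1$, the penalized cost equals $-\mathcal V(u)+(\varepsilon^{-1}-1)\operatorname{Reg}(u,v)$. Hence $V_\varepsilon=V=\inf_u\sup_vJ_0(u,v)$ and $\sup_vJ_0(\hat u,v)\le V+\varepsilon$.

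### 3.2 Neural Strategies

**Definition 4 (Recurrent Strategies).** A *recurrent strategy* consists of a grid $t_j=jT/N$, an initial memory $q_0$, and measurable maps $F_j,R_j$. It plays
$$(u_t,v_t)=R_j(q_j)\ \text{ on }[t_j,t_{j+1}),\qquad q_{j+1}=F_j(q_j,\Delta W_j).$$
It has $\mathsf n$ *states* if the memory takes values in a set of $\mathsf n$ elements. It is *neural of size $\mathsf s$* if $q_0$ is a rational vector, the $F_j,R_j$ are ReLU networks with rational weights, and all of these can be written in $\mathsf s$ bits in total. Network outputs are clipped to $A_0\times A_1$.

We count bits so that information cannot be hidden in the digits of a weight.

Algorithms receive $1/\varepsilon$ in unary, together with a table describing the game. The table lists $X_0$ and the values of the coefficients, to accuracy $1/\mathrm{poly}(1/\varepsilon)$, on a grid of $\mathrm{poly}(1/\varepsilon)$ points. "Polynomial" always means bounded by $C\varepsilon^{-C}$.

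## 4. Main Results

The first result solves the whole game when the follower is convex.

**Theorem 5 (A Convex Follower Can Be Led Efficiently).** For games with a convex follower, a deterministic polynomial-time algorithm computes $V_\varepsilon$ to within $\varepsilon$ and outputs a neural $\varepsilon$-equilibrium of polynomial size. There is also an $\varepsilon$-equilibrium with polynomially many states.

For a $\kappa$-strongly convex follower, this approximates $\inf_uJ_0(u,U^\star(u))$ over all adapted controls, in time polynomial in $1/\varepsilon$ and $1/\kappa$.

**Theorem 6 (General Games Are PSPACE-Complete).**

1. For all games, $V_\varepsilon$ can be computed to within $\varepsilon$ in polynomial space. There is an $\varepsilon$-equilibrium with polynomially many time steps and at most $\exp(C\varepsilon^{-C})$ states.
2. Computing $V_\varepsilon$ to within $\varepsilon$ is PSPACE-hard. This holds for zero-sum games with $d=3$, $d_0=d_1=1$, $T=1$, $K=3$, affine drift and $\sigma=0$.

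The equilibrium in part 1 takes values in a grid, and depends on polynomially many Brownian increments rounded to $O(\log(1/\varepsilon))$ bits. Such controls form an explicit finite set that serves all games at once. This answers the question of how large the compact set must be.

Hardness of computation alone would leave open the possibility that small networks exist but are difficult to train. The next theorem addresses their existence.

**Theorem 7 (A Complete Game).** There is an explicit game $\mathcal G^\star$, of the kind in Theorem 6(2), for which the following are equivalent:

1. $\mathcal G^\star$ has neural $\varepsilon$-equilibria of polynomial size.
2. Every game satisfying Assumption 1 has neural $\varepsilon$-equilibria of polynomial size.
3. $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

Moreover, there is $c>0$ such that, for all small $\varepsilon$, every recurrent $\varepsilon$-equilibrium of $\mathcal G^\star$ has at least $\exp(\varepsilon^{-c})$ states.

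### 4.1 An Unsupervised Objective That Certifies the Follower

Fix an integer $\rho\ge2K$, and put $\delta=1/\rho$ and $Q=[-\rho,\rho]^d$. Choose features $\Phi:\mathbb R^d\to\mathbb R^D$ as follows.

- For a convex follower, $\Phi(x)=x$ and $D=d$.
- In general, $\Phi$ lists the products over coordinates of the functions $1$, $\cos(\pi kx_i/2\rho)$ and $\sin(\pi kx_i/2\rho)$, where $1\le k\le\rho^4$. Then $D=(2\rho^4+1)^d$.

A *promise* is an $\mathbb R^D$-valued Itô process $P_t=P_0+\int_0^tG_s\,ds+\int_0^tZ_s\,dW_s$ with finite norm
$$\|P\|_*=|P_0|+\Big\|\int_0^T|G_t|\,dt\Big\|_{L^2}+\|Z\|.$$
The function $P_t\cdot\Phi$ stands for the follower's cost-to-go, or for its linear part in the convex case. Let $\mathcal A^{a,b}$ be the generator of (1) under the constant actions $(a,b)$, and define
$$H(y,b;a,p,G,Z)=L_1(y,a,b)+G\cdot\Phi(y)+p\cdot\mathcal A^{a,b}\Phi(y)+\langle Z,\nabla\Phi(y)\sigma(y,a,b)\rangle,$$
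$$\mathfrak h(a,p,G,Z)=\min_{y\in Q,\,b\in A_1}H(y,b;a,p,G,Z),\qquad \mathfrak g(p)=\min_{y\in Q}\{g_1(y)-p\cdot\Phi(y)\},$$
$$\mathcal B(u,P)=P_0\cdot\Phi(X_0)+\mathbb E\Big[\int_0^T\mathfrak h(u_t,P_t,G_t,Z_t)\,dt+\mathfrak g(P_T)\Big].$$

**Theorem 8 (Finite-Dimensional Duality).** There is $k_0$, depending only on $d,d_0,d_1,K,T$, such that for every $k\ge k_0$, every $\delta$ as above and every leader control $u$,
$$\Big|\mathcal V(u)-\sup_{\|P\|_*\le\delta^{-k}}\mathcal B(u,P)\Big|\le C_k\delta .$$

Consequently, up to an error $C_k\delta/\varepsilon$, solving the game amounts to the joint minimization of
$$J_0(u,v)+\varepsilon^{-1}\big(J_1(u,v)-\mathcal B(u,P)\big) \tag{3}$$
over $u$, $v$ and $\|P\|_*\le\delta^{-k}$. Like the heuristic objective proposed by AEKY, (3) requires no samples of the best response. In addition, its last term bounds the follower's regret.

## 5. Overview of the Proofs

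**Duality.** Itô's formula shows that $\mathcal B(u,P)$ is almost a lower bound for $\mathcal V(u)$. For a convex follower, the adjoint process attains it.

In general we smooth the follower's random value function with a band-limited kernel. The difficulty is that $u$ has no regularity, while the controlled volatility couples the drift of this function to the gradient of its martingale part. Because the smoothed function lies in a finite-dimensional space, a one-sided Bellman inequality controls its entire drift. An energy estimate then closes the argument.

**Algorithms.** Objective (3) is a control problem with state $(X,P)$ and unbounded controls $(G,Z)$. A random time change makes the controls polynomially bounded. We then discretize with constants polynomial in $D$. Backward induction takes polynomial time when $D=d$, and polynomial space in general.

**Hardness.** The leader writes the transcript of an interactive proof, one symbol at a time, in a scalar state. The follower selects one bet by choosing when to stop. The bets test whether coins are fair given the whole past, and whether bits are copied correctly. A nearly optimal leader must therefore be a successful prover.

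## 6. Examples

**Example 1 (Nonlinear Leadership of a Linear System).** Let $f=F_1(a)x+F_2(a)b+F_3(a)$, and let $\sigma$ have the same form, with arbitrary Lipschitz dependence on $a$. Let $L_1(\cdot,a,\cdot)$ and $g_1$ be convex. Theorem 5 applies to any leader's costs satisfying Assumption 1.

**Example 2 (A Discontinuous Response).** Take $L_1=ab$ and $L_0=-b$, with zero terminal costs and actions rescaled to $[0,1]$. This is the dynamic form of the counterexample in AEKY, where the leader's effective cost is discontinuous. The follower is convex, so Theorem 5 applies.

**Example 3 (Betting Games).** Let $T=1$, $u_t\in[-1,1]$ and, after rescaling, $v_t\in[0,1]$. The state $(t,X_t,Y_t)$ starts at the origin, there are no terminal costs, and
$$dX_t=v_t\,dt,\qquad dY_t=u_t\,dt,\qquad L_0=-L_1=\varphi(t,x,y)-b\,(t-x). \tag{4}$$
For $1$-Lipschitz $\varphi$ vanishing at the origin, Assumption 1 holds with $K=3$. All our hard games have this form. The Brownian motion enters only as a source of public randomness.

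## 7. Conclusion

In fixed dimension, convexity of the follower's problem makes the entire Stackelberg game tractable, with no restriction on the leader's adapted controls. For general followers, the game still admits a polynomial-resolution discretization. However, it is PSPACE-complete, and small networks cannot play it unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

### Future Research

Our exponents are large and depend on the dimensions. Some dependence is unavoidable, since the leader's problem includes minimizing an arbitrary Lipschitz function on $A_0$. The sharp exponents remain unknown. We also make no claim that gradient training finds a global minimizer of (3).

## Appendix A. Hard Games

Apart from the notation of Section 3 and Example 3, the symbols in this appendix are local to it. For the game (4), write $\Gamma(u)=\sup_vJ_0(u,v)$, so that $V=\inf_u\Gamma(u)$.

### A.1 Protocols

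A *protocol of length $m$* labels each position $1,\dots,m$ as *free*, a *coin* or a *gate*. Position 1 is free, and each gate $i$ has inputs $j_1(i),j_2(i)<i$. Bits $z_1,\dots,z_m$ are produced in order:

- A *prover* chooses each free bit from the earlier bits, possibly at random.
- Coins are fair and independent of the past.
- At a gate, $z_i=\mathrm{NAND}(z_{j_1(i)},z_{j_2(i)})$.

The prover wins if $z_m=1$.

We use $\mathrm{IP}=\mathrm{PSPACE}$ in the following form (Shamir, 1992; Shen, 1992). *Every language in PSPACE has a polynomial-time public-coin verifier such that, on members, some prover is accepted with probability one, and on nonmembers of length $n$, every prover is accepted with probability at most $2^{-n}$.* Writing the verifier's final decision as a NAND circuit gives a protocol of polynomial length, constructible in polynomial time.

### A.2 Embedding a Protocol

Fix a protocol and a rational interval $I=[t_*,t^*]\subseteq[0,1]$ with $|I|\ge1/m$. Set
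$$\eta=\frac{|I|}{10m},\qquad \omega=\frac1{200m^2},\qquad w=\frac{\omega\eta}2,\qquad \lambda=\frac w{7m},\qquad o_i=t_*+(10i-5)\eta .$$
Then $\lambda^3\omega\ge c_0m^{-17}$, where $1/c_0=200\cdot28000^3$.

Identify each *symbol* $s\in\{0,1,2,3\}$ with a pair of bits $(e_1(s),e_2(s))$, and let $e_0(s)$ be their NAND. Extend $e_0,e_1,e_2$ to piecewise linear $1$-Lipschitz maps $\mathbb R\to[0,1]$. Put $e_3(s)=\min\{1,\operatorname{dist}(s,\{0,1,2,3\})\}$. Let $k_i$ be the tent-shaped probability density on $[o_i+w,o_i+2w]$, and define the *reading*
$$\langle e\rangle_i=\int k_i(t)\,e(Y_t/\eta)\,dt .$$

There are at most $6m$ *bets*, each with an opening position and a payoff.

| Purpose | Opens at | Payoff $\Xi$ |
|---|---|---|
| Position $i$ holds a symbol | $i$ | $\langle e_3\rangle_i$ |
| Input $l\in\{1,2\}$ of gate $i$ is correct | $j=j_l(i)$ | $\pm(\langle e_l\rangle_i-\langle e_0\rangle_j)$ |
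| Coin $i$ is fair | $i-1$ | $\pm\langle e_0-\frac12\rangle_i$ |
| The prover wins | $m$ | $\langle1-e_0\rangle_m$ |

The payoff of a bet opening at $j$ has the form $\Xi=\int\chi_\Xi(t,Y_t)\,dt$, where $\chi_\Xi$ vanishes for $t\le o_j+w$. Give this bet a *lane*, an interval of length $\lambda$ inside $[o_j,o_j+w-\lambda]$. Choose the lanes with disjoint interiors. Let $\tau_\Xi$ be the tent of height one on the lane, and set
$$\varphi_I(t,x,y)=\lambda^3\sum_\Xi\tau_\Xi(x)\,\chi_\Xi(t,y).$$

At any point at most one lane and one reading are active. The partial derivatives in $x$, $t$ and $y$ are therefore bounded by $4\lambda^2/w$, $4\lambda^3/w^2$ and $2\lambda^3/(w\eta)$. Hence $\varphi_I$ is $\lambda$-Lipschitz. It can be evaluated in polynomial time, and it vanishes unless $t$ and $x$ are interior to $I$ and $t-x\ge\lambda$.

Given a leader control, let $s_i$ be the symbol nearest to $Y_{o_i}/\eta$, with ties rounded down. Put $z_i=e_0(s_i)$ and $r_i=e_3(Y_{o_i}/\eta)$. These variables are $\mathcal F_{o_i}$-measurable.

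**Lemma A.1.** Let $\varphi$ be a finite or countable sum of functions $\varphi_I$, built from protocols on intervals with disjoint interiors. Then $\varphi$ is $1$-Lipschitz, and the game (4) has the following properties.

1. If every protocol can be won with probability one, then $V=0$.
2. Fix one of the protocols, of length $m$. If $\Gamma(u)\le c_0m^{-17}$, then:
   - (a) $\mathbb E r_i\le2\omega$ for every $i$;
   - (b) $\mathbb E\big|\mathbb P(z_i=1\mid\mathcal F_{o_{i-1}})-\frac12\big|\le5\omega$ at every coin $i$;
   - (c) $z$ can be coupled with the transcript $z'$ of some prover so that $\mathbb P(z=z',\ z_m=1)\ge1-\frac1{10m}$.

*Proof.* The summands are $1$-Lipschitz and vanish outside disjoint open time strips, so their sum is $1$-Lipschitz. The control $v\equiv1$ earns zero, so $\Gamma\ge0$.

**Step 1: An honest leader concedes nothing.** On each $I$, the leader simulates a winning prover. She takes coin $i$ from the sign of the increment of $W^1$ over $[o_i-4\eta,o_i-3\eta]$. At a gate she chooses the symbol encoding its two inputs. Elsewhere she chooses a symbol whose $e_0$-value is the desired bit.

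She moves $Y$ to $\eta s_i$ during $[o_i-3\eta,o_i]$ and holds it there until $o_i+2w$. After the last reading she returns $Y$ to zero before $t^*$. All payoffs then vanish, except those of coin bets. In every case, a bet opening at $j$ satisfies $\mathbb E[\Xi\mid\mathcal F_{o_j+w}]=0$.

Take any $v$. The lag $t-X_t$ is nonnegative, continuous and nondecreasing. Let $\vartheta$ be the first time in $I$ at which it is at least $\lambda$, or $t^*$ if there is none. The follower gains nothing on $[t_*,\vartheta]$. After $\vartheta$, further movement costs at least $\lambda(X_{t^*}-X_\vartheta)$. Since $\varphi_I$ is $\lambda$-Lipschitz, it increases the integral of $\varphi_I$ by at most the same amount. His gain on $I$ is thus at most
$$\int_\vartheta^{t^*}\varphi_I(t,X_\vartheta,Y_t)\,dt .$$

If $X_\vartheta$ lies in the lane of a bet opening at $j$, then $\vartheta=X_\vartheta+\lambda\le o_j+w$. The integral therefore equals $\lambda^3\sum_\Xi\tau_\Xi(X_\vartheta)\,\Xi$, and each factor $\tau_\Xi(X_\vartheta)$ is $\mathcal F_{o_j+w}$-measurable for the corresponding $j$. Its expectation is zero. Summing over the intervals proves part 1.

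**Step 2: Every bet is available.** Let $\Xi$ open at $j$, and let $E\in\mathcal F_{o_j}$. The follower plays $v=1$, except that on $E$ he stops permanently at the center of the lane. He pays nothing for moving and earns exactly $\lambda^3\Xi\mathbf 1_E$. Under the hypothesis of part 2, this gives $\mathbb E[\Xi\mathbf 1_E]\le\omega$. For bets offered with both signs, it follows that
$$\mathbb E\big|\mathbb E[\Xi\mid\mathcal F_{o_j}]\big|\le2\omega .$$

**Step 3: Extracting a prover.** On $[o_i,o_i+2w]$ the process $Y/\eta$ moves by at most $\omega$. Thus $r_i\le\langle e_3\rangle_i+\omega$, which proves (a). Also, for $l\le2$,
$$\mathbb E|\langle e_l\rangle_i-e_l(s_i)|\le\mathbb E r_i+\omega\le3\omega .$$
The coin bets now give (b), and the last bet gives $\mathbb P(z_m=0)\le4\omega$.

Let $j=j_l(i)$ be an input of gate $i$. Since $z_j$ is an $\mathcal F_{o_j}$-measurable bit,
$$\mathbb P(e_l(s_i)\ne z_j)=\mathbb E\big|\mathbb E[e_l(s_i)-z_j\mid\mathcal F_{o_j}]\big|\le8\omega .$$
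Each gate is therefore wrong with probability at most $16\omega$.

Let the prover draw each free bit from the conditional law of $z_i$ given $z_1,\dots,z_{i-1}$, and couple the two transcripts one position at a time. The first disagreement occurs at any given position with probability at most $16\omega$. Since $16m\omega+4\omega\le1/(10m)$, this proves (c). ∎

### A.3 Proof of Theorem 6(2)

Given a quantified Boolean formula, take the protocol for its truth and embed it with $I=[0,1]$. If the formula is true, then $V=0$. If it is false, no prover wins with probability above $1/2$, so Lemma A.1(2c) gives $V\ge c_0m^{-17}$. Since $V_\varepsilon=V$, accuracy $\varepsilon=c_0m^{-17}/3$ distinguishes the two cases. The table of the game can be written in polynomial time. ∎

### A.4 The Game $\mathcal G^\star$ and the Lower Bounds in Theorem 7

Let $\mathbb K_n$ be the smallest field of characteristic two with at least $n+2$ elements. Let $\mathsf F_n:\mathbb K_n^n\to\mathbb K_n$ be the multilinear extension of the indicator of true quantified Boolean formulas in $\{0,1\}^n$. It is computable in polynomial space. The $n$-th protocol consists, in order, of:

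1. $n(n+1)$ unused free bits;
2. coins describing a uniform point $\mathbf x\in\mathbb K_n^n$;
3. $n$ gates negating the first $n$ of these coins;
4. free bits describing some $\mathbf y\in\mathbb K_n$;
5. an interactive proof that $\mathsf F_n(\mathbf x)=\mathbf y$, with error at most $2^{-n}$.

Its length $m_n$ is polynomial in $n$, and it can be won with probability one. Embed it on $I_n=[1-\frac1n,1-\frac1{n+1}]$. Let $\mathcal G^\star$ be the game (4) with $\varphi=\sum_n\varphi_{I_n}$.

By Lemma A.1, $V=0$. Put $\varepsilon_n=c_0m_n^{-17}/2$. In any $\varepsilon$-equilibrium with $\varepsilon\le\varepsilon_n$, the leader's control satisfies $\Gamma(u)\le\varepsilon_n$. Below we write $m=m_n$.

**The memory bound.** Suppose the strategy has $\mathsf n$ states. Let $i$ be the last position of $\mathbf x$, and let $t_k\le o_i<t_{k+1}$. The string $\zeta$ of the first $n$ coins is $\mathcal F_{t_k}$-measurable. The path of $Y-Y_{o_i}$ after $o_i$ is a function of $q_k$ and of the increments $(\Delta W_l)_{l\ge k}$. These increments are independent of $\zeta$.

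Guess each later symbol $s_j$ by rounding $s_i+(Y_{o_j}-Y_{o_i})/\eta$, and then guess $\zeta$ from the $n$ negating gates. The guess is correct if $z=z'$ and all $r_j<1/4$. By (a) and (c), this has probability at least $1-\frac1{10m}-8m\omega\ge\frac34$.

For fixed later increments, the guess depends only on $(q_k,s_i)$, so it has at most $4\mathsf n$ possible values. The law of $\zeta$ is within total variation $1/(10m)$ of uniform. Hence
$$\tfrac34\le4\mathsf n2^{-n}+\tfrac1{10m},$$
and $\mathsf n\ge2^{n-3}$. Since $1/\varepsilon_n$ is polynomial in $n$, this is the stated bound.

**Proof that (1) implies (3).** Take a neural $\varepsilon_n$-equilibrium of size polynomial in $n$, with $n$ large.

**Step 1: A Boolean simulation.** The map from Brownian increments to actions is $2^{\mathrm{poly}(n)}$-Lipschitz. Apply the Gaussian distribution function to each coordinate of each increment. The binary digits of the results are independent fair bits. From polynomially many of them we can compute, in polynomial time, a rational approximation of the increment with $L^2$ error $2^{-\mathrm{poly}(n)}$.

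Feed these approximations to the networks. By (2), the resulting adapted control satisfies $\Gamma\le2\varepsilon_n$, so Lemma A.1(2) applies to it. Its transcript is computed exactly from the fair bits by a polynomial-size circuit. By (c) and soundness,
$$\mathbb P\big(\mathbf y\ne\mathsf F_n(\mathbf x)\big)\le\tfrac1{10m}+2^{-n}. \tag{5}$$

**Step 2: Prescribing the input.** So far the circuit only samples pairs $(\mathbf x,\mathbf y)$. We use (b) to make it evaluate $\mathsf F_n$ at a given point.

Let $B_i$ be the block of bits belonging to increments that end in $(o_{i-1},o_i]$, with $B_1$ covering all increments that end by $o_1$. Then $z_i$ is a function of $B_1,\dots,B_i$, and $B_1,\dots,B_{i-1}$ are $\mathcal F_{o_{i-1}}$-measurable. At a coin, the bias
$$\theta_i=\big|\mathbb P(z_i=1\mid B_1,\dots,B_{i-1})-\tfrac12\big|$$
therefore has mean at most $5\omega$.

Given an input $\mathbf x$, generate the blocks in order. At each position describing $\mathbf x$, draw $n$ candidate blocks and keep the first that produces the prescribed bit. If none does, keep the last. Draw the other blocks without conditioning, and output $\mathbf y$.

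Suppose the input is uniform. Given the earlier blocks, compare the law of the prescribed bit and the retained block with the true law of $(z_i,B_i)$. Their total variation distance is at most
$$\theta_i+(\tfrac12+\theta_i)^n\le5\theta_i+(\tfrac34)^n .$$
Couple the two experiments step by step and use (5). The output is wrong with probability at most
$$25m\omega+m(\tfrac34)^n+\tfrac1{10m}+2^{-n}\le\frac1{3(n+1)},$$
where we used $m\ge n(n+1)$.

**Step 3: From random inputs to all inputs.** We use the self-reduction of Beaver and Feigenbaum (1990) and Lipton (1991). Given $\mathbf x\in\{0,1\}^n$, draw $\mathbf r$ uniformly from $\mathbb K_n^n$. Evaluate $\mathsf F_n(\mathbf x+t\mathbf r)$ at $n+1$ distinct nonzero values of $t$. Each point is uniform, so all answers are correct with probability at least $2/3$. The degree in $t$ is at most $n$, so interpolation gives $\mathsf F_n(\mathbf x)$.

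Repeating, taking a majority and fixing the random bits (Adleman, 1978) gives polynomial-size deterministic circuits for a PSPACE-complete problem. ∎

The implication from (2) to (1) is immediate. The implication from (3) to (2) is proved in Section B.3.

## Appendix B. Proofs of Duality and the Upper Bounds

Throughout, $M$ denotes a quantity bounded by $C\delta^{-C}$. It may depend on parameters already fixed, but never on one still to be chosen. The functions $\mathfrak h$ and $\mathfrak g$ are concave and $M$-Lipschitz in $(p,G,Z)$. Moreover, $\mathfrak h$ is $M(1+|p|+|Z|)$-Lipschitz in $a$.

Let $\Pi:\mathbb R^d\to Q$ act on each coordinate by the $4\rho$-periodic, $1$-Lipschitz zigzag that equals the identity on $[-\rho,\rho]$. A bar denotes the *folded game*, with coefficients $\bar F(x,a,b)=F(\Pi x,a,b)$. These coefficients are periodic and bounded by $M$, and they satisfy Assumption 1. The two states agree until the first exit time $\tau$ from the interior of $Q$. By (2), uniformly over controls,
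$$\mathbb P(\tau\le T)\le C_q\delta^q\ \text{ for every }q,\qquad |\bar J_i-J_i|\le C\delta. \tag{6}$$

### B.1 Smooth Subsolutions

The following version of Krylov's argument will be used once for each player.

**Lemma B.1.** Let $\mathcal C$ be a compact Euclidean set. For $s\in\mathbb R^n$ and $c\in\mathcal C$, let $\beta_j(s,c)$, $\Sigma_j(s,c)$ and $\ell_j(s,c)$ be $\mathcal F_{t_j}$-measurable and continuous in $c$. Assume that:

- $\beta_j$ and $\Sigma_j$ are bounded and $K$-Lipschitz in $s$;
- $\ell_j$ and a deterministic function $\gamma$ are $L$-Lipschitz in $s$, and $\ell_j(0,\cdot)$ is bounded.

Let $E_h$ be the infimum, over adapted $(c_j)$, of $\mathbb E[h\sum_j\ell_j(S_j,c_j)+\gamma(S_N)]$, where
$$S_{j+1}=S_j+h\beta_j(S_j,c_j)+\Sigma_j(S_j,c_j)\Delta W_j,\qquad S_0=s_0 .$$
Let $\mu$ be a probability measure with $\int|e|^2\mu(de)=\varsigma^2\in(0,\infty)$. Then there are $\mathcal F_{t_j}$-measurable, $CL$-Lipschitz functions $w_j$ such that $\psi_j=w_j*\mu$ satisfy
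$$\psi_0(s_0)\ge E_h-CL\varsigma,\qquad \psi_N\le\gamma+L\varsigma,$$
and, for all $s$ and $c$,
$$\psi_j(s)\le h\big(\ell_j(s,c)+L\varsigma\big)+\mathbb E_j\,\psi_{j+1}\big(s+h\beta_j(s,c)+\Sigma_j(s,c)\Delta W_j\big). \tag{7}$$
Here $C$ depends only on $K$ and $T$. If the data are periodic, then so is $w_j$, and $|w_j|\le T\sup|\ell|+\sup|\gamma|$.

*Proof.* Set $w_N=\gamma$ and
$$w_j(s)=\inf_{c,\,e}\Big\{h\ell_j(s+e,c)+\tfrac{hL}{\varsigma}|e|^2+\mathbb E_j\,w_{j+1}\big(s+h\beta_j(s+e,c)+\Sigma_j(s+e,c)\Delta W_j\big)\Big\}.$$
By continuity, the infimum may be taken over a countable set, which gives measurable near-minimizers. Thus $w_j$ is the value function of the problem with an additional penalized control $e_j\in\mathbb R^n$.

Consider two trajectories with the same $(c_j)$, starting points $s,s'$, and shifts $e,e'$. The discrete Gronwall inequality gives
$$\max_j\mathbb E|S_j-S'_j|^2\le C\big(|s-s'|^2+\|e-e'\|^2\big),$$
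and the same holds conditionally from any later starting time. Taking $e=e'$ shows that $w_j$ is $CL$-Lipschitz. Taking $e'=0$ shows that
$$w_0(s_0)\ge E_h+\inf_{z\ge0}\big(Lz^2/\varsigma-CLz\big)\ge E_h-CL\varsigma .$$
The bounds on $\psi_0$ and $\psi_N$ follow.

For (7), bound $w_j(s-e)$ using the choice $(c,e)$, and integrate against $\mu(de)$. The last assertions follow from the recursion. ∎

### B.2 Proof of Theorem 8

**Step 1: Every promise gives a lower bound.** Fix $v$, and let $X$ solve (1). By Itô's formula,
$$\int_0^TL_1\,dt+g_1(X_T)=P_0\cdot\Phi(X_0)+\int_0^TH(X_t,v_t;u_t,P_t,G_t,Z_t)\,dt+\big(g_1-P_T\cdot\Phi\big)(X_T)+\mathcal N_T, \tag{8}$$
where $\mathcal N=\int(\Phi(X)^\top Z+P^\top\nabla\Phi(X)\sigma)\,dW$.

Let $\xi$ be the random variable whose expectation defines $\mathcal B(u,P)$, including the initial term. On $\{\tau>T\}$, the left side of (8) is at least $\xi+\mathcal N_{T\wedge\tau}$. All three variables have $L^2$ norm at most $M(1+\|P\|_*)$, and $\mathbb E\mathcal N_{T\wedge\tau}=0$. Hence
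$$J_1(u,v)\ge\mathcal B(u,P)-M(1+\|P\|_*)\,\mathbb P(\tau\le T)^{1/2}.$$
Taking $q$ large in (6) gives $\mathcal V(u)\ge\mathcal B(u,P)-C_k\delta$ whenever $\|P\|_*\le\delta^{-k}$.

It remains to find $P$ with
$$\|P\|_*\le M,\qquad \mathcal B(u,P)\ge\mathcal V(u)-C\delta. \tag{9}$$

**Step 2: The convex case.** Average $L_1(x+\delta^2x',a,(1-\delta^2)b+\delta^2b')$ and $g_1(x+\delta^2x')$ against a smooth density in $(x',b')$ supported inside the unit cube. This changes $\mathcal V$ and $\mathcal B$ by at most $C\delta$. We may therefore assume that the costs are convex and continuously differentiable in $(x,b)$, with $x$-gradients bounded by $K$.

The functional $J_1(u,\cdot)$ is convex and continuous on a weakly compact set, so it has a minimizer $v^\star$, with state $X^\star$. Determine $(P,G,Z)$ by
$$\nabla_yH(X^\star_t,v^\star_t;u_t,P_t,G_t,Z_t)=0,\qquad P_T=\nabla g_1(X^\star_T).$$
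Since $\Phi(y)=y$, this is a linear backward SDE with bounded coefficients and data. It has a solution with $\|P\|_*\le C$.

By Itô's formula, the derivative of $J_1(u,\cdot)$ at $v^\star$ in the direction $v-v^\star$ is $\mathbb E\int\nabla_bH\cdot(v-v^\star)\,dt$. This is nonnegative for all $v$. Hence, almost everywhere, $\nabla_bH\cdot(b-v^\star_t)\ge0$ for all $b\in A_1$.

By convexity, $(X_t^\star,v_t^\star)$ minimizes $H$ over $\mathbb R^d\times A_1$. Likewise, $X^\star_T$ minimizes $g_1(y)-P_T\cdot y$ over $\mathbb R^d$. Here $\mathcal N$ is a true martingale by the Burkholder–Davis–Gundy inequality. Taking expectations in (8) gives $\mathcal B(u,P)\ge J_1(u,v^\star)$, which proves (9).

**Step 3: A discrete promise in the general case.** By (2) and the Lipschitz bound on $\mathfrak h$ in $a$, it suffices to prove (9) when $u$ is an adapted step process on a dyadic grid. Take a finer dyadic grid, of mesh $h\le1$. All bounds $M$ in Steps 3–5 are independent of $u$ and $h$.

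Apply Lemma B.1 to the follower's folded problem. Let $\mu$ have density proportional to
$$\prod_i\cos^{2\rho^4}(\pi e_i/4\rho)\quad\text{on }[-2\rho,2\rho]^d .$$
We have $\cos^{2n}\theta\le e^{-n\theta^2}$ on $[-\pi/2,\pi/2]$, and the integral of $\cos^{2n}$ there is of order $n^{-1/2}$. Hence $\varsigma^2\le C\rho^2/\rho^4=C\delta^2$.

The density is a trigonometric polynomial and $w_j$ is periodic. Thus $\psi_j=p_j\cdot\Phi$, where $p_j$ is $\mathcal F_{t_j}$-measurable and $|p_j|\le M$. The Euler error is at most $M\sqrt h$, uniformly over step controls. With (6), this gives
$$p_0\cdot\Phi(X_0)\ge\mathcal V(u)-C\delta-M\sqrt h,\qquad \mathfrak g(p_N)\ge-C\delta. \tag{10}$$

By martingale representation, write
$$\tilde p_j:=\mathbb E_jp_{j+1}=p_j+hG_j,\qquad p_{j+1}-\tilde p_j=\int_{t_j}^{t_{j+1}}Z_t\,dW_t .$$
This defines a promise $P^h$ with piecewise constant drift and $P^h_{t_j}=p_j$. Put
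$$\bar Z_j=h^{-1}\mathbb E_j\int_{t_j}^{t_{j+1}}Z_t\,dt,\qquad \zeta_j^2=\mathbb E_j\int_{t_j}^{t_{j+1}}|Z_t|^2dt\le M .$$

Fix $(x,b)$, and let $x'=x+h\bar f+\bar\sigma\Delta W_j$. Taylor's formula gives
$$\mathbb E_j[\tilde p_j\cdot\Phi(x')]=\tilde p_j\cdot(\Phi+h\bar{\mathcal A}\Phi)(x)+O(Mh^{3/2}).$$
The remainder $\Phi(x')-\Phi(x)-\nabla\Phi(x)\bar\sigma\Delta W_j$ has conditional $L^2$ norm at most $Mh$. Therefore
$$\mathbb E_j[(p_{j+1}-\tilde p_j)\cdot\Phi(x')]=h\langle\bar Z_j,\nabla\Phi(x)\bar\sigma\rangle+O(Mh\zeta_j).$$
Substituting in (7), we obtain, for all $x\in\mathbb R^d$ and $b\in A_1$,
$$\bar H(x,b;u_{t_j},\tilde p_j,G_j,\bar Z_j)\ge-C\delta-M(\sqrt h+\zeta_j). \tag{11}$$
Here $\bar H$ uses the folded coefficients, so $\bar H=H$ on $Q$.

**Step 4: The energy estimate.** By (11), $G_j\cdot\Phi\ge-M(1+|\bar Z_j|)$ everywhere. Let $G_j^0$ be the constant coefficient of this trigonometric polynomial, which is its mean over a period. The mean of its absolute value is then at most $G_j^0+M(1+|\bar Z_j|)$. Each coefficient is bounded by $2^d$ times that mean. Hence
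$$|G_j|\le M\big(G_j^0+M(1+|\bar Z_j|)\big).$$
Now $\sum_jhG_j=p_N-p_0-\int_0^TZ\,dW$ and $\|\bar Z\|\le\|Z\|$. Summing gives
$$\Big\|\sum_jh|G_j|\Big\|_{L^2}\le M(1+\|Z\|).$$

On the other hand,
$$\mathbb E_j|p_{j+1}|^2=|\tilde p_j|^2+\zeta_j^2\ge|p_j|^2-2h|p_j||G_j|+\zeta_j^2 .$$
Summing and using $|p_j|\le M$ yields
$$\|Z\|^2\le M+M\,\mathbb E\sum_jh|G_j|\le M(1+\|Z\|).$$
Thus $\|P^h\|_*\le M$, uniformly in $h$.

**Step 5: Removing the averaging.** Let $\mathcal B(u,P;Z')$ denote $\mathcal B(u,P)$ with $Z'$ as the last argument of $\mathfrak h$. Step 4 gives
$$\mathbb E\sum_jh\zeta_j\le M\sqrt h,\qquad \mathbb E\sum_j\int_{t_j}^{t_{j+1}}|P^h_t-\tilde p_j|\,dt\le M\sqrt h .$$
By (10) and (11), for all sufficiently small $h$,
$$\mathcal B(u,P^h;\bar Z^h)\ge\mathcal V(u)-C\delta. \tag{12}$$

The processes $Z^h-\bar Z^h$ are bounded in $\mathcal H_T^2$. Each is orthogonal to all adapted step processes on its own or any coarser dyadic grid. They therefore converge weakly to zero. By Mazur's lemma, a finite convex combination $(P,\bar Z)$ of pairs satisfying (12) has $\|Z-\bar Z\|$ as small as we wish.

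The functional $\mathcal B(u,\cdot\,;\cdot)$ is jointly concave, so this combination still satisfies (12). It also satisfies $\|P\|_*\le M$. Finally, $\mathcal B$ is $M$-Lipschitz in $Z'$, so we may replace $\bar Z$ by $Z$. This proves (9). ∎

### B.3 Proof of Theorem 5, Theorem 6(1), and the Remaining Part of Theorem 7

Let $\Lambda=1/\varepsilon$, and let $\delta\le\varepsilon$, to be chosen at the end. Consider the folded version of (3),
$$\mathcal J=\bar J_0+\Lambda(\bar J_1-\mathcal B)=-\Lambda P_0\cdot\Phi(X_0)+\mathbb E\Big[\int_0^T\ell(S_t,c_t)\,dt+\gamma(S_T)\Big].$$
The state is $S=(\bar X,P)$, the control is $c=(u,v,G,Z)$, and
$$\ell=\bar L_0+\Lambda(\bar L_1-\mathfrak h),\qquad \gamma=\bar g_0+\Lambda(\bar g_1-\mathfrak g).$$
By Theorem 8 and (6), some choice with $\|P\|_*\le M$ has $\mathcal J\le V_\varepsilon+C\Lambda\delta$. Conversely, under any fixed polynomial bound on $\|P\|_*$,
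$$J_0(u,v)+\Lambda\operatorname{Reg}(u,v)\le\mathcal J+C\Lambda\delta. \tag{13}$$

**Step 1: Bounding the controls by a time change.** Start from the near-optimal choice above, and let $0<\theta<1/2$. Set $G$ and $Z$ to zero once $\int_0^t(|G|+|Z|^2)\,ds$ reaches $T/\theta^2$. This happens with probability at most $M\theta^2$. The realized costs have $L^2$ norm at most $M$, so $\mathcal J$ changes by at most $M\theta$.

Extend $W$ beyond $T$, and extend the controls by zero. Put
$$r_t=1-\theta+\theta^3(|G_t|+|Z_t|^2),$$
and let $s\mapsto\alpha_s$ be the inverse of $t\mapsto\int_0^tr$. Then $T\le\alpha_T\le(1+2\theta)T$, and
$$\int_0^T|1-1/r_{\alpha_s}|\,ds=\int_0^{\alpha_T}|r_t-1|\,dt\le3\theta T. \tag{14}$$

The process $W'_s=\int_0^{\alpha_s}\sqrt r\,dW$ is a Brownian motion for the filtration $(\mathcal F_{\alpha_s})$. Drive the system by $W'$, with the control
$$c'_s=(u,\,v,\,G/r,\,Z/\sqrt r)_{\alpha_s}.$$
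Its last two components are bounded by $R=\theta^{-3}$. The new promise is exactly $P_{\alpha_s}$.

The process $\bar X_{\alpha_s}$ solves the equation for the new state $X'$ with $\bar f/r$ and $\bar\sigma/\sqrt r$ in place of $\bar f$ and $\bar\sigma$. Using (14), the inequality $(\sqrt z-1)^2\le|z-1|$ and Gronwall's lemma, we get
$$\mathbb E\sup_s|X'_s-\bar X_{\alpha_s}|^2\le M\theta,\qquad \mathbb E|\bar X_{\alpha_T}-\bar X_T|^2\le M\theta .$$

Now change variables in the running cost. The term $G\cdot\Phi$ in $H$ is unaffected, so
$$\big|r\,\ell(S,u,v,G/r,Z/\sqrt r)-\ell(S,c)\big|\le M(1+|P|)\,|r-1|+M|Z|\,|\sqrt r-1| .$$
By (14), the expected integral of this bound is at most $M\sqrt\theta$. The interval $[T,\alpha_T]$ contributes at most $M\theta$. In total, $\mathcal J$ changes by at most $M\sqrt\theta$.

Fix $1/\theta$ to be a sufficiently large polynomial integer. We obtain, on some filtered space, an initial promise with $|P_0|\le R$ and a control with values in
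$$\mathcal C=A_0\times A_1\times[-R,R]^{D(1+d)},$$
whose cost is at most $V_\varepsilon+C\Lambda\delta$.

**Step 2: Discretizing time.** Apply Lemma B.1 to the deterministic coefficients of $S$, with this $\mathcal C$ and with $L\le M$. Take $\mu$ to be a centered isotropic Gaussian with $\varsigma=\delta/L$. The functions $\psi_j$ are deterministic. Since $d+D\le M$, their first three derivatives are bounded by $M$, independently of $h$.

Let $\mathcal L^c$ be the generator of $S$. Taylor's formula in (7) gives
$$\psi_j(s)-\psi_{j+1}(s)\le h\big[\ell(s,c)+\mathcal L^c\psi_{j+1}(s)+\delta\big]+Mh^{3/2}.$$
The bracket is $M$-Lipschitz in $s$. For the state $S'$ from Step 1, $\mathbb E|S'_t-S'_{t_j}|\le M\sqrt h$ on $[t_j,t_{j+1}]$. Itô's formula for $\psi_{j+1}(S'_t)$ therefore yields
$$\mathbb E\psi_j(S'_{t_j})\le\mathbb E\Big[\psi_{j+1}(S'_{t_{j+1}})+\int_{t_j}^{t_{j+1}}\ell(S'_t,c'_t)\,dt\Big]+h\delta+Mh^{3/2}.$$

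Sum over $j$ and use the bounds on $\psi_0$ and $\psi_N$. The optimal Euler cost, including the initial term and minimized over $P_0\in[-R,R]^D$, is at most $V_\varepsilon+C\Lambda\delta+M\sqrt h$.

**Step 3: A finite decision process.** Let $\nu\in(h^2/2,h^2]$ be a power of two. Make the following replacements:

- Round the initial state, the controls and each new state to multiples of $\nu$.
- Replace $\Delta W_j$ by $\xi_j$, obtained by clipping it to $[-1,1]^d$ and rounding. Then $\|\xi_j-\Delta W_j\|_{L^2}\le Ch^2$.
- Evaluate coefficients and costs to accuracy $\nu$.

For any adapted step control, the $L^2$ distance $\mathsf e_j$ between this chain and the Euler chain satisfies
$$\mathsf e_0\le Mh^2,\qquad \mathsf e_{j+1}\le(1+Ch)\mathsf e_j+Mh^2 .$$
Hence $\mathsf e_j\le Mh$. The Euler chain is within $M\sqrt h$ of the diffusion under the same control. The three expected costs thus agree to within $M\sqrt h$. Fix a polynomial $N$ so that this error and the one in Step 2 are at most $\delta$.

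All coordinates of the rounded chain stay polynomially bounded. Its states have $d+D$ coordinates, and its actions have $d_0+d_1+D(1+d)$ coordinates, each of $O(\log(1/\delta))$ bits. The noise $\xi_j$ takes polynomially many values.

The minima defining $\mathfrak h$ and $\mathfrak g$ are over sets of fixed dimension. They can be evaluated to the required accuracy from the table, on a polynomial grid. Replacing the law of $\xi_j$ by a dyadic approximation of inverse-polynomial accuracy changes the expected cost of every feedback by at most $\delta$.

Backward induction, followed by minimization over $P_0$, now gives a value $\hat V\le V_\varepsilon+C\Lambda\delta$ and an optimal feedback. Run this feedback on the rounded chain, driven by the original Brownian motion. This produces a recurrent strategy $(\hat u,\hat v)$ and a promise of norm at most $M$, with $\mathcal J\le\hat V+C\delta$. By (13),
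$$V_\varepsilon\le J_0(\hat u,\hat v)+\Lambda\operatorname{Reg}(\hat u,\hat v)\le\hat V+C\Lambda\delta\le V_\varepsilon+C'\Lambda\delta. \tag{15}$$

**Step 4: Time, space and networks.** If the follower is convex, then $D=d$. There are polynomially many states and actions, so backward induction takes polynomial time.

In general, states and actions are strings of polynomial length, so there are at most $e^M$ states. Evaluate the Bellman recursion depth first. Each of its $N$ levels stores one state, one action, one noise value and two numbers of polynomial length. Thus $\hat V$, the optimal initial state, and the map
$$(\text{table},\ j,\ \text{state})\longmapsto\text{first optimal action}$$
are computable in polynomial space.

This map has polynomial-size circuits if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. In the convex case, such circuits can be constructed in polynomial time unconditionally. In both cases the state update also has polynomial-size circuits.

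ReLU networks simulate circuits exactly on bits, because $\mathrm{NAND}(x,y)=1-\mathrm{ReLU}(x+y-1)$. The variables $\xi_j$ are determined by polynomially many threshold tests on the Brownian increments. Replace each test by a ReLU ramp of width $\delta^4/M$. With $M$ large enough, all tests are exact outside an event of probability $\delta^4$. By (2), the penalized cost changes by at most $C\Lambda\delta$.

Finally, choose $1/\delta$ to be a sufficiently large constant integer multiple of $\varepsilon^{-2}$. By (15), $|\hat V-V_\varepsilon|\le\varepsilon$, and both the finite-state strategy and its neural version are $\varepsilon$-equilibria. Every $M$ is polynomial in $1/\varepsilon$. This proves Theorem 5, Theorem 6(1), and the implication from (3) to (2) in Theorem 7. ∎
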